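# Minimax Theorems at Zero Capacity for Lossy Joint Source-Channel Coding over a Gaussian AVC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game in which a locally randomized encoder-decoder team sends $k$ Gaussian source samples over $n$ uses of a Gaussian channel. The jammer knows the code but sees neither the source nor the transmission. When it has at least the power of the transmitter, the capacity is zero, so the team cannot establish shared randomness by sending a key. We show that the asymptotic minimax theorem can nevertheless hold.

Let $\rho=\lim k/n$, and let $\gamma$ be the ratio of the signal power to the total power of jammer and noise. If $\rho\ge1$ and $(1+\gamma)^{1-1/\rho}\ge 2\rho/(1+\rho)$, the team attains the Shannon distortion limit and the minimax theorem holds. We prove that, at zero capacity, this condition is also necessary whenever $\rho\le2$ or $\gamma\le7/9$. For the remaining parameters we prove a weaker necessary condition, which leaves a thin strip undecided. The converse applies to all stochastic codes.

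## I. Introduction

A sensor reporting to a remote controller may have to contend with a jammer that is stronger than the sensor itself. Such a jammer can run a copy of the encoder on invented data, and the receiver then cannot tell which of the two signals is real. This rules out reliable communication of messages. The controller, however, needs only an estimate of the measurements. This paper asks whether that estimate can be as good as it would be if the jammer sent plain noise.

Vora and Kulkarni [1] posed lossy transmission against a jammer as a zero-sum game in which the encoder and decoder randomize only locally. The team's problem is then nonconvex, so the upper and lower values of the game may differ. For finite alphabets they showed that the two values agree asymptotically, assuming that the arbitrarily varying channel (AVC) is non-symmetrizable. Their code follows Ahlswede [3]: it sends a short key, which then serves as shared randomness. This requires positive capacity.

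We consider the Gaussian version of their game without that assumption. Let $P$, $\Lambda$ and $N$ be the powers of the transmitter, the jammer and the noise. Put $\gamma=P/(\Lambda+N)$ and $\rho=\lim k/n$. For $\Lambda\ge P$ the capacity is zero [4]. Our main result is that, for $\Lambda\ge P$, and provided $\rho\le2$ or $\gamma\le7/9$, the minimax theorem holds if and only if
$$\rho\ge1\qquad\text{and}\qquad(1+\gamma)^{1-1/\rho}\ge\frac{2\rho}{1+\rho}.$$
Sufficiency needs no proviso. Thus symmetrizability is not the boundary of the minimax theorem. On an open set of parameters, a channel of zero capacity carries a source at the full Shannon limit.

Our achievability scheme superposes a digital layer on an uncoded one. The decoder cannot identify a forged codeword, but it can decode and subtract it. Power spent on forgery therefore stops disturbing the uncoded layer. The condition above says that this gain pays for the ambiguity in the digital layer.

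The converse is harder, because it must exclude every other code. A code that survives Gaussian jamming must be Shannon-optimal on the ordinary Gaussian channel. We show that any such code is locally linear, with a slope that may be random and that obeys a matrix constraint. We then bound the performance of every such code against a copy of itself.

Jose and Kulkarni [2] proved an earlier minimax theorem for channel coding. The scalar Gaussian game with a source-aware jammer was solved by Başar and Wu [7] and extended in [8], where the saddle point uses a shared random sign. In our setting, the case $\Lambda<P$ follows from Csiszár and Narayan [4], and the case $\rho=1$ follows from Goblick's uncoded scheme [6]. We know of no earlier result deciding the question for $\Lambda\ge P$ and $\rho\ne1$.

Several ingredients come from earlier work. The encoder is a known hybrid code [9], [10]. List decoding for the Gaussian AVC is studied in [11], and our codebook argument follows [12], [13]. Exactly optimal source-channel codes are treated in [14], and optimal codes at a higher signal-to-noise ratio (SNR) in [15]. Our bound for $\rho<1$ is a cut-set bound for computing a sum, as in [16]. Perturbing a posterior by Gaussian observations is an idea from stochastic localization [17], [18].

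Section II collects preliminaries and Section III states the results. Sections IV and V bound the minimax value from below and above. Section VI proves the minimax theorems and Section VII concludes. The structure theorem is proved in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the Frobenius, operator and trace norms, and $\preceq$ is the semidefinite order. The letter $Z$, with any decoration, denotes fresh standard Gaussian noise. We write ${\rm mmse}(U|W)=\mathbb E|U-\mathbb E[U|W]|^2$. All dimensions are $O(n)$, and probability spaces are enlarged when a coupling requires it.

For random vectors, $U\approx U'$ means $\mathbb E|U-U'|^2=o(n)$. For random matrices, $A\simeq A'$ means $\mathbb E\|A-A'\|_1=o(n)$. Since $\|uv^T\|_1=|u||v|$,
$$U\approx0\ \text{ and }\ \mathbb E|V|^2=O(n)\quad\Longrightarrow\quad\mathbb E[UV^T|W]\simeq0.\tag{1}$$
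The symbol $\mathcal E$ denotes a deterministic positive semidefinite matrix of trace $o(n)$, which may change between appearances.

### B. Gaussian arbitrarily varying channel

The channel is $Y=X+\Theta+\sqrt N Z\in\mathbb R^n$, with $|X|^2\le nP$ and $|\Theta|^2\le n\Lambda$. Here $P,\Lambda>0$ and $N\ge0$. We normalize $\Lambda+N=1$, so that $P=\gamma$.

With shared randomness the capacity is $\frac12\log(1+\gamma)$ [5]. With deterministic codes and average error, it has the same value if $\Lambda<P$ and is zero otherwise [4]. For $N=0$, the achievability statements follow by letting the receiver add a little noise.

### C. Distortion-rate function

Let $S\sim\mathcal N(0,I_k)$, and fix a sequence $k=k_n$ with $k/n\to\rho\in(0,\infty)$. Define
$$D=(1+\gamma)^{-1/\rho},\qquad a=\frac1D-1,\qquad t=\frac{1+\gamma}{1-\gamma}\quad(\gamma<1).\tag{2}$$
The number $D$ is the Shannon limit on the Gaussian channel of SNR $\gamma$. On that channel, any distortion level below $D$ is exceeded with probability tending to one [21].

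We also use the soft covering lemma [19]. Let $r_1,\dots,r_{\mathsf M}$ be independent $\mathcal N(0,(1-D')I_l)$ vectors, with $\liminf l^{-1}\log\mathsf M>\frac12\log(1/D')$, and let $m$ be a uniform index. Given the codebook, the law of $r_m+\sqrt{D'}Z$ approaches $\mathcal N(0,I_l)$ in expected total variation. The *likelihood encoder* [20] draws $m$ from its posterior in this model. It may therefore be analyzed as though the source were $r_m+\sqrt{D'}Z$.

### D. Information quantities

Let $X$ be bounded and jointly distributed with $S$, and put
$$W=W_{\sigma,\tau}=(\sqrt\sigma S+Z_1,\ \sqrt\tau X+Z_2).$$
For $F\in\{S,X\}$, the following identities are standard [22], [23]:
$$2\partial_\sigma I(S,X;W)={\rm mmse}(S|W),\qquad 2\partial_\tau I(S,X;W)={\rm mmse}(X|W),\tag{3}$$
$$\partial_\sigma{\rm mmse}(F|W)=-\mathbb E\|{\rm Cov}(F,S|W)\|^2,\qquad\partial_\tau{\rm mmse}(F|W)=-\mathbb E\|{\rm Cov}(F,X|W)\|^2.\tag{4}$$
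If $V=MU+Z$, with $(F,U)$ square integrable and independent of $Z$, then differentiating Bayes' formula gives
$$\nabla_V\mathbb E[F|V]={\rm Cov}(F,U|V)M^T.\tag{5}$$

We apply Talagrand's inequality [24] conditionally. If $\mathbb E\,{\rm KL}(P_{U|W}\|\mathcal N(0,I))\le\epsilon$, there is a standard Gaussian $\xi$, independent of $W$, with $\mathbb E|U-\xi|^2\le2\epsilon$.

## III. Problem Formulation

The team chooses a stochastic code $(Q_{X|S},Q_{\hat S|Y})$ satisfying the input constraint almost surely. The jammer chooses a law $q$ on $\{|\theta|^2\le n\Lambda\}$, and $\Theta\sim q$ is independent of $(S,X)$. As in [1], the payoff is the probability of excess distortion. The upper and lower values are
$$\overline\nu(k,n,d)=\inf_{\rm codes}\ \sup_q\ \mathbb P(|S-\hat S|^2>kd),\qquad\underline\nu(k,n,d)=\sup_q\ \inf_{\rm codes}\ \mathbb P(|S-\hat S|^2>kd).$$

The lower value is determined by known results:
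$$\underline\nu(k,n,d)\to0\quad(d>D),\qquad\underline\nu(k,n,d)\to1\quad(d<D).\tag{6}$$
For the first limit, follow the likelihood encoder by the random code of [5], and select the best member against the given $q$. For the second, jam with truncated Gaussian noise of variance slightly below $\Lambda$.

Since $\overline\nu\ge\underline\nu$, only the levels above $D$ remain in question, apart from $d=D$ itself. We say that the minimax theorem **holds** if $\overline\nu(k,n,d)\to0$ for every $d>D$. We say that it **fails** if $\liminf\overline\nu(k,n,d)>0$ for some $d>D$.

For $\Lambda<P$ the theorem holds, by the likelihood encoder and [4]. Our results concern $\Lambda\ge P$, where $\gamma\le1$.

**Theorem 3.1.** *Let $\Lambda\ge P$ and $\rho\ge1$. The minimax theorem holds if*
$$(1+\gamma)^{1-1/\rho}\ge\frac{2\rho}{1+\rho}.\tag{7}$$

**Theorem 3.2.** *Let $\Lambda\ge P$, and suppose that $\rho\le2$ or $\gamma\le7/9$. The minimax theorem fails if $\rho<1$ or if (7) is false.*

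For $\rho>1$, condition (7) reads $\gamma\ge\gamma^*(\rho)$, where
$$\gamma^*(\rho)=\Big(\frac{2\rho}{1+\rho}\Big)^{\rho/(\rho-1)}-1.\tag{8}$$
With $u=1-1/\rho$ we have $\log(1+\gamma^*)=-u^{-1}\log(1-u/2)$. Hence $\gamma^*$ increases from $\sqrt e-1$ to $1$, and $\gamma^*(2)=7/9$.

Two consequences show the range of behaviour at zero capacity. If $\gamma\le\sqrt e-1$, the minimax theorem holds only at $\rho=1$. If $\Lambda=P$ and $N=0$, it holds exactly when $\rho\ge1$.

Outside the range of Theorem 3.2 we have the following converse.

**Theorem 3.3.** *Let $\Lambda\ge P$, $\rho>2$ and $7/9<\gamma<1$. The minimax theorem fails if*
$$(1+\gamma)\Big(1+\frac t{8\rho}\Big)<4\rho a.\tag{9}$$

## IV. Lower Bound on the Minimax Value

Throughout this section $\Lambda\ge P$, and we suppose that the minimax theorem does not fail. We pass to subsequences without changing notation.

### A. Two attacks

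Let $(S',X')$ be an independent copy of $(S,X)$. Put $\bar S=(S+S')/\sqrt2$ and $\bar X=(X+X')/\sqrt2$.

**Lemma 4.1.** *There are encoders and numbers $N_n\to1-\gamma$ such that*
$$|X|^2\le n\gamma+o(n),\qquad{\rm mmse}(S|X+Z)\le kD+o(n),\tag{10}$$
$${\rm mmse}(\bar S\,|\,X+X'+\sqrt{N_n}Z)\le k(2D-1)+o(n).\tag{11}$$

*Proof.* A diagonal argument gives codes whose distortion exceeds $D+o(1)$ with probability $o(1)$, uniformly over admissible jammers. Project $\hat S$ onto the ball of radius $\sqrt{2k}$. This does not increase the error when $|S|^2\le2k$, and it makes $\mathbb E|S-\hat S|^4=O(n^2)$. Events of vanishing probability then contribute $o(n)$ to the mean squared error.

It follows that ${\rm mmse}(S|Y)\le kD+o(n)$ whenever the jammer obeys its constraint with probability tending to one. With $\zeta=1-n^{-1/3}$, this applies to both
$$\Theta=\sqrt{\zeta\Lambda}\,Z'\qquad\text{and}\qquad\Theta=X'+\sqrt{\zeta(\Lambda-P)}\,Z'.$$
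Rescale the signals by a factor $1+o(1)$ so that the first attack has unit total noise variance. This gives (10).

Under the second attack, symmetry gives $\mathbb E[S|Y]=\mathbb E[S'|Y]$. Hence
$$\mathbb E|\mathbb E[\bar S|Y]|^2=2\mathbb E|\mathbb E[S|Y]|^2\ge2k(1-D)-o(n),$$
which is (11). ∎

### B. Structure of Shannon-optimal codes

The next theorem uses only (10). Its proof is in the Appendix.

**Theorem 4.2.** *Suppose (10) holds. Along a subsequence there exist numbers $\tau_n\to1$, a random variable $W$ that determines $\sqrt{\tau_n}X+Z$, and a vector $\xi\sim\mathcal N(0,I_k)$ independent of $W$, such that*
$$S\approx\mu_S+\sqrt D\,\xi,\qquad X\approx\mu_X+L\xi.\tag{12}$$
*Here $\mu_S$, $\mu_X$ and the $n\times k$ matrix $L$ are functions of $W$. Moreover $\|L\|_{\rm op}<1$, and*
$$\mathbb E\|L\|^2\le\frac{n\gamma}{1+\gamma}+o(n),\qquad\mathbb E\big[(I-L^TL)^{-1}\big]\preceq D^{-1}I+\mathcal E.\tag{13}$$

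A digital code has $L=0$. Uncoded transmission at $k=n$ has $L=\sqrt{1-D}\,I$ and gives equality in (13).

A representation such as (12) can be updated as though it were exact.

**Lemma 4.3.** *Let $U\approx\mu+G\xi$, where $\mu,G$ are functions of $W$ and $\xi$ is standard Gaussian and independent of $W$. Let $Y=MU+Z$, with $M$ deterministic and $\|M\|_{\rm op}=O(1)$. Put $R=(I+G^TM^TMG)^{-1}$. Then there is a standard Gaussian $\tilde\xi$, independent of $(W,Y)$, such that*
$$R^{-1/2}\big(\xi-RG^TM^T(Y-M\mu)\big)\approx\tilde\xi.\tag{14}$$

*Proof.* Compare the law of $(W,\xi,U,Y)$ with the law obtained by replacing $Y$ by $M(\mu+G\xi)+Z$. Their divergence is $\frac12\mathbb E|M(U-\mu-G\xi)|^2=o(n)$. By data processing and the chain rule, the mean divergence between the two laws of $\xi$ given $(W,Y)$ is also $o(n)$. Under the second law, the left side of (14) is conditionally standard Gaussian. Talagrand's inequality completes the proof. ∎

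### C. A necessary condition

Define the concave quadratic
$$\psi(z)=(1+\gamma)(1+z)-4\rho a-2\rho(1-\gamma)z^2.$$

**Theorem 4.4.** *If $\gamma<1$ and (10)–(11) hold, there is $z\in[0,1]$ with*
$$(1+z)\gamma\ge2\rho a\qquad\text{and}\qquad\psi(z)\ge0.\tag{15}$$

*Proof.* Take two independent copies of the representation in Theorem 4.2. Put
$$A=LL^T,\quad A'=L'L'^T,\quad\bar A=\tfrac12(A+A'),\quad\bar L=\tfrac12(L+L'),\quad H=(t^{-1}I+\bar A)^{-1}.$$

*Step 1: reduction to matrices.* The observation in (11) shows $\bar X$ at SNR $2/N_n$. The pair $(W,W')$ determines an observation of $\bar X$ at SNR $\tau_n$. Hence the observation in (11) can be formed from $(W,W')$ and $Y''=\sqrt{t_n}\bar X+Z''$, where $t_n=2/N_n-\tau_n\to t$.

Apply Lemma 4.3 to $U=\bar X$, with $G=[L\ \ L']/\sqrt2$ and the Gaussian vector $(\xi,\xi')$. Here $R=I-G^T(t_n^{-1}I+\bar A)^{-1}G$. Also, $\bar S$ is approximately a function of $(W,W')$ plus $\sqrt D(\xi+\xi')/\sqrt2$. Therefore
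$${\rm mmse}(\bar S|W,W',Y'')=D\big(k-\mathbb E\,{\rm tr}[\bar L^TH\bar L]\big)+o(n).$$
By (11), $\mathbb E\,{\rm tr}[\bar L^TH\bar L]\ge ka-o(n)$.

We have $|{\rm tr}[L^THL']|\le{\rm tr}[H\bar A]\le n$. So we may assume that the limits
$$u=\lim\tfrac1n\mathbb E\,{\rm tr}[H\bar A],\qquad v=\lim\tfrac1n\mathbb E\,{\rm tr}[L^THL']$$
exist. They satisfy
$$u+v\ge2\rho a,\qquad|v|\le u\le\gamma.\tag{16}$$
The last inequality follows from (13) and Jensen's inequality for $b\mapsto tb/(1+tb)$, whose value at $\gamma/(1+\gamma)$ is $\gamma$.

*Step 2: the overlap of two independent slopes.* We prove that
$$v^2\le a\,u\,\big(t-(1+t)u\big).\tag{17}$$
Write $L=F^{1/2}O$, where $F=(A-A^2)^{1/2}$. The matrix $O$ has the singular vectors of $L$, with each singular value $\sqrt b$ replaced by $(b/(1-b))^{1/4}$. Then
$$|{\rm tr}[L^THL']|\le\|F^{1/2}HF'^{1/2}\|\ \|O'O^T\|.\tag{18}$$

For the second factor, put $K=O^TO$. Then $K^2=(I-L^TL)^{-1}-I$, so $\mathbb EK^2\preceq aI+\mathcal E$ by (13). Let $\Pi,\Pi'$ project onto the ranges of $K,K'$. Both have rank at most $n$. By independence,
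$$\mathbb E\|O'O^T\|^2=\mathbb E\,{\rm tr}[(K\Pi')(K'\Pi)]\le\mathbb E\|K\Pi'\|^2={\rm tr}[\mathbb EK^2\,\mathbb E\Pi']\le an+o(n).$$

For the first factor, put $\bar F=(F+F')/2$. Operator convexity of the square, used twice, gives
$$\bar F^2\preceq\tfrac12(F^2+F'^2)\preceq\bar A-\bar A^2.$$
Thus $\bar F\preceq(\bar A-\bar A^2)^{1/2}$, and
$$\|F^{1/2}HF'^{1/2}\|^2={\rm tr}[FHF'H]\le{\rm tr}\big[(H^{1/2}\bar FH^{1/2})^2\big]\le{\rm tr}[H^2(\bar A-\bar A^2)].$$
The last trace is $\sum_j\lambda_j(t-(1+t)\lambda_j)$, where $\lambda_j$ are the eigenvalues of $H\bar A$. This function of $\lambda_j$ is concave. Jensen's inequality, and Cauchy–Schwarz in (18), give (17).

*Step 3: conclusion.* By (16), $u>0$. Put $z=|v|/u$. Then $2\rho a\le(1+z)u$, while (16) and (17) give
$$u\le\gamma,\qquad u\le\frac{at}{z^2+(1+t)a}=\frac{a(1+\gamma)}{(1-\gamma)z^2+2a}.$$
These are the two inequalities in (15). ∎

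## V. Upper Bound on the Minimax Value

Let $\rho>1$, and put $p=\gamma-a>0$. For $0<J<(1+\gamma)/p$, define
$$\mathsf G(J)=\frac a{1+\gamma-Jp}+\frac{(\rho-1)(1-D)}J.\tag{19}$$
This will be the reduction in squared error per channel use when $J$ codewords look authentic. Let $\mathsf G_{\min}$ be its minimum over the integers in its domain.

**Theorem 5.1.** *If $\rho>1$ and $d>1-\mathsf G_{\min}/\rho$, then $\overline\nu(k,n,d)\to0$.*

### A. Stochastic source-channel code

Choose $\kappa\in(0,1)$ with $1-\kappa\mathsf G_{\min}/\rho<d$. Put $D'=1-\kappa(1-D)$ and $\beta=(\rho-1)(1-D')$. Let $\mathsf M=\lceil e^{nR_0}\rceil$, where
$$\frac{\rho-1}2\log\frac1{D'}<R_0<\frac{\rho-1}2\log\frac1D=-\frac12\log\Big(1-\frac p{1+\gamma}\Big).\tag{20}$$
Let $\delta>0$ be sufficiently small. Constants in $O(\delta)$ depend only on $\gamma,\rho,\kappa$.

*Codebook.* Draw independent pairs $b_m=(c_m,r_m)$ for $m\le\mathsf M$. The vector $c_m$ is uniform on the sphere $|c|^2=np$ in $\mathbb R^n$. Independently, $r_m\sim\mathcal N(0,(1-D')I_{k-n})$.

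*Encoder.* Split $S=(S_A,S_B)$, with $S_A\in\mathbb R^n$. Obtain $m$ from $S_B$ by the likelihood encoder, and send
$$X=\sqrt{\kappa a}\,S_A+c_m.$$
Send zero instead if this violates the power constraint.

Since $p+\kappa a<\gamma$, a violation has vanishing probability. By this and soft covering, it suffices to analyze the *ideal model*. In it, $m$ is uniform, $S_B=r_m+\sqrt{D'}Z_B$, and the displayed $X$ is always sent.

*Decoder.* Form the list
$$\mathcal L=\{j:\ \langle Y,c_j\rangle\ge n(p-\delta),\ |r_j|^2\le n(\beta+\delta)\}.$$
Let $\mathcal J$ consist of those $j\in\mathcal L$ for which $|\langle c_i,c_j\rangle|\le n\delta$ and $|\langle r_i,r_j\rangle|\le n\delta$ for all other $i\in\mathcal L$. Put $J=|\mathcal J|$. If $0<Jp<1+\gamma$, output
$$\hat S_A=\frac{\sqrt{\kappa a}}{1+\gamma-Jp}\Big(Y-\sum_{j\in\mathcal J}c_j\Big),\qquad\hat S_B=\frac1J\sum_{j\in\mathcal J}r_j.$$
Otherwise output zero.

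### B. Choice of the codebook

Consider the following events in the ideal model.

- **(E1)** $|Y|^2\le n(1+\gamma)$, $|S|^2\le n(\rho+\delta)$ and $m\in\mathcal L$.
- **(E2)** $\langle S_A,Y\rangle\ge n(\sqrt{\kappa a}-\delta)$, $|\langle S_A,c_m\rangle|\le n\delta$ and $\langle S_B,r_m\rangle\ge n(\beta-\delta)$.
- **(E3)** For all $j\in\mathcal L\setminus\{m\}$, the products $\langle c_m,c_j\rangle$, $\langle r_m,r_j\rangle$, $\langle S_A,c_j\rangle$ and $\langle S_B,r_j\rangle$ are at most $n\delta$ in absolute value.

Fix a $1/n$-net of the jammer's ball, with $\exp(O(n\log n))$ points.

**Lemma 5.2.** *With probability tending to one, the codebook is such that (E1)–(E3) hold with probability $1-o(1)$, uniformly over $\theta$ in the net.*

*Proof.* For an adapted sequence $f_m\in[0,1]$, the inequality $e^f\le1+2f$ and Markov's inequality give
$$\mathbb P\Big(\sum f_m>2\sum\mathbb E[f_m|\text{past}]+n^2\Big)\le e^{-n^2}.\tag{21}$$
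We use (21) four times for each $\theta$, so a union bound over the net is harmless.

Put $\delta'=\min\{\delta/2,(1-\kappa)a/4\}$. By (21), all but a vanishing fraction of the indices satisfy $|\langle c_m,\theta\rangle|\le n\delta'$ and $\big||r_m|^2-n\beta\big|\le n\delta'$. For these indices, (E1) and (E2) follow from Chebyshev's inequality applied to $S_A$, $Z_B$ and $Z$.

For (E3), suppose the pair $b$ is sent and $b'$ is another pair. Let $\pi(b,b')$ be the probability that $|Y|^2\le n(1+\gamma)$, that $b'$ passes both list tests, and that one of the four products is too large. Put $\chi(b')=\mathbb E_b\pi(b,b')$.

There is $\epsilon>0$, independent of $\theta$, such that for large $n$
$$\sup\chi\le e^{-n\epsilon},\qquad\mathbb E\chi\le\Big(1-\frac{(p-\delta)^2}{p(1+\gamma)}\Big)^{(n-1)/2}\le\frac{e^{-n\epsilon}}{\mathsf M}.$$
The first bound uses the Gaussian and spherical tails of the four products. The second uses the area of a spherical cap, the independence of $b'$ and $Y$, and (20).

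Applying (21) to $e^{n\epsilon}\chi(b_j)$ gives $\sum_j\chi(b_j)\le(2+n^2)e^{-n\epsilon}$. Next take $f_m=\min\{1,\sum_{j<m}\pi(b_m,b_j)\}$. Its conditional mean is at most $\sum_j\chi(b_j)$, so (21) gives $\mathsf M^{-1}\sum f_m=o(1)$. The same argument in reverse order handles $j>m$. These two averages together bound the probability that (E1) holds and (E3) fails. ∎

### C. The distortion

*Proof of Theorem 5.1.* Fix a codebook satisfying Lemma 5.2 and soft covering. First let $\theta$ belong to the net, and suppose (E1)–(E3) hold. Then $m\in\mathcal J$.

Take any $J'\le J_0:=\lceil(1+\gamma)/p\rceil$ members of $\mathcal J$, and subtract their codewords from $Y$. The remainder $Y'$ satisfies
$$|Y'|^2\le n(1+\gamma-J'p+O(\delta)),\qquad\langle S_A,Y'\rangle\ge n(\sqrt{\kappa a}-O(\delta)).$$
For small $\delta$, Cauchy–Schwarz gives $1+\gamma-J'p\ge\kappa a/(2\rho)$. This excludes $J'=J_0$. Hence $J<J_0$, and we may take $J'=J$. We obtain
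$$2\langle S_A,\hat S_A\rangle-|\hat S_A|^2\ge n\Big(\frac{\kappa a}{1+\gamma-Jp}-O(\delta)\Big).$$
Similarly, (E2), (E3) and the definition of $\mathcal J$ give
$$2\langle S_B,\hat S_B\rangle-|\hat S_B|^2\ge n\Big(\frac\beta J-O(\delta)\Big).$$
Thus $|S-\hat S|^2\le n(\rho-\kappa\mathsf G(J)+O(\delta))$. For small $\delta$, this is below $kd$ by a margin linear in $n$.

Now let $\theta$ be arbitrary, with nearest net point $\theta'$. The output equals that produced by $\theta'$ and the source component $S_A+(\theta-\theta')/\sqrt{\kappa a}$. This component is within distance $O(1/n)$ of $S_A$, and its law is within total variation $O(1/n)$ of the law of $S_A$. The conclusion therefore holds uniformly in $\theta$. ∎

## VI. Asymptotics and Minimax Theorems

### A. Matching the two bounds

A direct calculation gives
$$\psi(1)=2\big[(1+\gamma)(1+\rho)-2\rho(1+a)\big].$$
Hence (7) is equivalent to $\psi(1)\ge0$. The vertex of $\psi$ is at $t/(4\rho)$, and
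$$\max_{z\in\mathbb R}\psi(z)=(1+\gamma)\Big(1+\frac t{8\rho}\Big)-4\rho a.\tag{22}$$

**Lemma 6.1.** *Let $\rho>1$ and $\gamma\le7/9$. If some $z\in[0,1]$ satisfies (15), then (7) holds.*

*Proof.* Put $x=1/\rho$ and $l=\log(1+\gamma)$. Then $\rho a=\omega(x):=\int_0^le^{xs}ds$, with $\omega(1)=\gamma$. Since $l\le\gamma/\sqrt{1+\gamma}$,
$$\omega'(x)<\tfrac12l^2(1+\gamma)\le\tfrac12\gamma^2\qquad(0<x\le1).\tag{23}$$

*Case 1: $\gamma\le3/5$.* Put $w=\rho a/\gamma$ and $z_0=\sqrt{wx}$. By (23), $w>(2+x)/3>x$. Hence
$$1+z_0\le1+\tfrac12(w+x)<2w.$$
The first inequality in (15) therefore forces $z>z_0$. Since $t\le4$, the vertex of $\psi$ is at most $x<z_0$. Thus
$$\psi(z)<\psi(z_0)=(1+\gamma)(1+z_0-2w)<0.$$
So no $z$ satisfies (15) in this case.

*Case 2: $3/5<\gamma\le7/9$.* Put $r=t/4\in(1,2]$. If $\rho\le r$, then $\psi$ increases on $[0,1]$, so $\psi(1)\ge\psi(z)\ge0$.

It remains to show that (22) is negative for $\rho>r$. By (23), its derivative in $x$ exceeds
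$$\frac{(1+\gamma)^2}{8(1-\gamma)}-2\gamma^2.$$
This is nonnegative because $(1+\gamma)^2\ge4\gamma$ and $4\gamma(1-\gamma)\le1$. So it suffices to show that (22) is nonpositive at $\rho=r$.

As $1+\gamma=8r/(4r+1)$, its value there is
$$4r\Big[\frac{4r+4}{4r+1}-\Big(\frac{8r}{4r+1}\Big)^{1/r}\Big].$$
This is nonpositive exactly when
$$\phi(r):=\log(8r)+(r-1)\log(4r+1)-r\log(4r+4)\ge0.$$
That inequality holds because $\phi(1)=\phi(2)=0$ and
$$\phi''(r)=\frac{7r^3-11r^2-10r-1}{r^2(r+1)^2(4r+1)^2}<0\qquad(1\le r\le2).\qquad∎$$

### B. Proof of the minimax theorems

*Proof of Theorem 3.1.* If $\rho=1$, send the first $\min(k,n)$ samples with gain $\sqrt{\kappa\gamma}$, where $\kappa<1$, and send zero on a power violation. Multiply the corresponding outputs by $\sqrt{\kappa\gamma}/(1+\gamma)$. With probability tending to one, uniformly in $\theta$, the distortion is at most $1-\kappa(1-D)+o(1)$. Let $\kappa\uparrow1$.

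Now let $\rho>1$. Since $1-D=a/(1+a)$, we have $\mathsf G(1)=\rho(1-D)$. The inequality $\mathsf G(2)\ge\mathsf G(1)$ reads
$$\frac{1+a}{1-\gamma+2a}\ge\frac{1+\rho}2,$$
which rearranges to (7). The function $\mathsf G$ is convex, so (7) implies $\mathsf G_{\min}=\mathsf G(1)$. Theorem 5.1 then applies to every $d>D$. ∎

*Proof of Theorem 3.2.* Suppose the minimax theorem does not fail, so that Lemma 4.1 applies.

First let $\rho<1$. If $\gamma=1$, then $D<1/2$ and (11) is impossible. If $\gamma<1$, the observation in (11) carries at most $\frac n2\log t+o(n)$ nats about $\bar S$. The Gaussian distortion-rate bound gives $2D-1\ge t^{-1/\rho}$. But strict convexity of $y\mapsto y^{1/\rho}$ gives
$$D=\Big(\frac{1+t^{-1}}2\Big)^{1/\rho}<\frac{1+t^{-1/\rho}}2,$$
a contradiction.

Next let $\rho\ge1$ and suppose (7) is false. Then $\rho>1$. If $\rho\le2$, we have $\gamma<\gamma^*(\rho)\le7/9$, so $\gamma\le7/9$ under either hypothesis. Theorem 4.4 and Lemma 6.1 now imply (7), again a contradiction. ∎

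*Proof of Theorem 3.3.* By (22), condition (9) makes $\psi$ negative everywhere. Lemma 4.1 and Theorem 4.4 then show that the minimax theorem fails. ∎

The same conclusions hold for mean squared error. By the projection argument of Lemma 4.1, the minimax mean squared error per sample tends to $D$ under Theorem 3.1. Its lower limit exceeds $D$ under Theorems 3.2 and 3.3, since otherwise (10) and (11) would hold.

### C. The undecided strip

We have not determined the threshold exactly for $\rho>2$. The parameters left open are those with $\rho>2$ and $7/9<\gamma<\gamma^*(\rho)$ that violate (9). Numerically, they lie within $0.869<\gamma<0.872$ for $\rho=4$, and within $0.941<\gamma<0.944$ for $\rho=10$.

In this strip $\psi$ peaks at some $z<1$, which corresponds to slopes $L$ and $L'$ that are only partly aligned. Inequality (17) is not strong enough to exclude that case. We conjecture that (7) remains necessary.

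## VII. Conclusion

For the Gaussian jamming game, the asymptotic minimax theorem does not require positive capacity. A decoder that subtracts and averages forged codewords attains the Shannon limit whenever $\rho\ge1$ and (7) holds. If $\rho\le2$ or $\gamma\le7/9$, no stochastic code attains it at any other parameters of zero capacity. The strip of Section VI-C remains open, as does the exact minimax distortion where the theorem fails.

## Appendix

We prove Theorem 4.2 using two lemmas. The first gives the representation (12), and the second gives the matrix constraint in (13).

**Lemma A.1.** *Under (10), along a subsequence there are $\sigma_n\to0$ and $\tau_n\to1$ such that (12) holds with $W=W_{\sigma_n,\tau_n}$ and $\mathbb E\|L\|^2\le{\rm mmse}(X|W)$.*

*Proof.* For $\sigma,\tau\in[0,1]$ and $W=W_{\sigma,\tau}$, write
$$\Sigma={\rm Cov}(S|W),\qquad C={\rm Cov}(X,S|W),\qquad A={\rm Cov}(X|W),$$
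$$D_\sigma=\frac D{1+\sigma D},\qquad m(\sigma,\tau)=\tfrac1n\mathbb E\,{\rm tr}A,\qquad\Delta(\sigma,\tau)=\tfrac1n(\mathbb E\,{\rm tr}\,\Sigma-kD_\sigma).$$
The errors in Steps 1 and 2 are uniform in $(\sigma,\tau)$.

*Step 1: the source posterior is nearly Gaussian.* Updating the estimate in (10) linearly gives $\Delta(\sigma,1)\le o(1)$. Also,
$$I(X;X+Z)\le\tfrac n2\log(1+\gamma)+o(n)=\tfrac k2\log\tfrac1D+o(n).$$
Integrate (3) from $(0,1)$ to $(\sigma,1)$, and then to $(\sigma,\tau)$. This gives
$$I(S;W)\le I(S,X;W)\le\frac k2\log\frac1{D_\sigma}-\frac n2\int_\tau^1m(\sigma,s)\,ds+o(n).$$
The mean divergence of $P_{S|W}$ from $\mathcal N(\mathbb E[S|W],D_\sigma I)$ is
$$\mathsf K=I(S;W)-\frac k2\log\frac1{D_\sigma}+\frac{n\Delta}{2D_\sigma}.$$
Consequently,
$$0\le\frac{2D_\sigma\mathsf K}n\le\Delta(\sigma,\tau)-D_\sigma\int_\tau^1m(\sigma,s)\,ds+o(1).\tag{24}$$
In particular, $\Delta\ge-o(1)$ and $\Delta(\sigma,1)=o(1)$.

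By Talagrand's inequality, there is a standard Gaussian $\xi$ independent of $W$ such that
$$e:=S-\mathbb E[S|W]-\sqrt{D_\sigma}\,\xi\quad\text{satisfies}\quad\mathbb E|e|^2\le n\Delta+o(n).\tag{25}$$
We use optimal couplings, chosen measurably in the parameters. Put $L=\mathbb E[X\xi^T|W]$. Then
$$\mathbb E\big|X-\mathbb E[X|W]-L\xi\big|^2=\mathbb E({\rm tr}A-\|L\|^2).\tag{26}$$
It remains to find parameters at which both (25) and (26) are small.

*Step 2: bounds near $\tau=1$.* By (4), for $\sigma_1<\sigma_2$,
$$\int_{\sigma_1}^{\sigma_2}\Delta(\sigma,\tau)\,d\sigma=\int_\tau^1[m(\sigma_1,s)-m(\sigma_2,s)]\,ds+o(1).\tag{27}$$
Identity (4) also gives
$$\partial_\sigma\Delta=-\tfrac1n\mathbb E\|\Sigma-D_\sigma I\|^2-2D_\sigma\Delta.\tag{28}$$
Thus $\Delta$ is nonincreasing in $\sigma$, up to $o(1)$.

Fix $\sigma_0\in(0,1/2)$ and put $\mathcal I=[\sigma_0,2\sigma_0]$. Apply (27) on $[0,\sigma_0]$, and then integrate (28) over $\mathcal I$. We find that
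$$\max\Big\{\sup_{\sigma\in\mathcal I}\Delta(\sigma,\tau),\ \frac1n\int_{\mathcal I}\mathbb E\|\Sigma-D_\sigma I\|^2d\sigma\Big\}\le\frac{\gamma(1-\tau)}{\sigma_0}+o(1).\tag{29}$$

*Step 3: averaging over a window.* Define
$$\alpha_n(\tau)=m(\sigma_0,\tau)-m(2\sigma_0,\tau)=\frac1n\int_{\mathcal I}\mathbb E\|C\|^2d\sigma,\qquad\beta_n(\tau)=\int_{\mathcal I}D_\sigma m(\sigma,\tau)\,d\sigma.$$
The function $\beta_n$ is bounded and monotone, and $\alpha_n$ is a difference of two such functions. By Helly's theorem they converge pointwise, along a subsequence, to functions $\beta$ and $\alpha$ with left limits at $1$.

Equations (24) and (27) give $\int_\tau^1\alpha\ge\int_\tau^1\beta$ for every $\tau$. Hence
$$\alpha(1-)\ge\beta(1-).\tag{30}$$
Write
$$\langle f\rangle=\frac1{n\epsilon}\int_{1-2\epsilon}^{1-\epsilon}\int_{\mathcal I}\mathbb Ef\,d\sigma\,d\tau.$$
Let $n\to\infty$ and then $\epsilon\to0$. In this order of limits,
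$$\langle\|C\|^2\rangle\to\alpha(1-),\qquad\langle D_\sigma{\rm tr}A\rangle\to\beta(1-),\qquad\epsilon\langle\|A\|^2\rangle\to0.\tag{31}$$
The last limit holds because (4) gives $\epsilon\langle D_\sigma\|A\|^2\rangle=\beta_n(1-2\epsilon)-\beta_n(1-\epsilon)$.

*Step 4: linearity.* Put $B={\rm Cov}(e|W)$. Since $B\preceq2\Sigma+2D_\sigma I$,
$$\|B\|^2\le2\|B\|\,\|\Sigma-D_\sigma I\|+4\,{\rm tr}B.$$
Therefore $\|B\|^2\le4\|\Sigma-D_\sigma I\|^2+8\,{\rm tr}B$. By (25) and (29), $\limsup_n\langle\|B\|^2\rangle=O(\epsilon)$.

Next,
$$\|C-\sqrt{D_\sigma}L\|^2=\|{\rm Cov}(X,e|W)\|^2\le\|A\|\,\|B\|.$$
To see the inequality, take two centered conditionally independent copies of $(X,e)$ and apply Cauchy–Schwarz to $\mathbb E[\langle X_1,X_2\rangle\langle e_1,e_2\rangle|W]$.

By (31) and Cauchy–Schwarz, $\langle\|C-\sqrt{D_\sigma}L\|^2\rangle\to0$. It follows that
$$\big\langle D_\sigma({\rm tr}A-\|L\|^2)\big\rangle\to\beta(1-)-\alpha(1-).$$
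The left side is nonnegative by (26), so (30) shows that the limit is zero.

Thus, for each $\sigma_0$, there are arbitrarily large $n$ and a point of the window at which (25) and (26) are both arbitrarily small multiples of $n$. Let $\sigma_0\to0$ diagonally. The bound on $\mathbb E\|L\|^2$ follows from (26). ∎

The next lemma recovers a lower bound on the prior covariance from an approximately Gaussian posterior. For a Gaussian prior, the infinite version of its series sums exactly to the prior covariance.

**Lemma A.2.** *Let $\mathbb E|U|^2=O(n)$ and $V=MU+Z$, with $M$ deterministic and $\|M\|_{\rm op}=O(1)$. Suppose $U\approx\mu(V)+G(V)\xi$, where $\|G\|_{\rm op}\le1$ and $\xi$ is standard Gaussian and independent of $V$. Put $\Gamma=GG^T$ and $Q=M^TM$. For every fixed $T$,*
$$\mathbb E\sum_{j=0}^T\Gamma(Q\Gamma)^j\preceq{\rm Cov}(U)+\mathcal E.$$

*Proof.* We may take $\mu=\mathbb E[U|V]$. By (1), ${\rm Cov}(U|V)\simeq\Gamma$. Let $V'=MU+Z'$ be a second observation of the same $U$. Put $e=V'-M\mu(V)$ and $\Xi=I+M\Gamma M^T$.

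Multiplying (14) by the bounded matrix $GR^{1/2}$ gives
$$\mathbb E[U|V,V']\approx\mu+\Gamma M^T\Xi^{-1}e,\qquad\mathbb E[Z'|V,V']\approx\Xi^{-1}e,\tag{32}$$
and also ${\rm Cov}(U|V,V')\simeq\Gamma_2:=\Gamma(I+Q\Gamma)^{-1}$.

The observations are exchangeable, so the last relation also holds with $\Gamma'=\Gamma(V')$ in place of $\Gamma$. Therefore
$$\Gamma-\Gamma'=(I+\Gamma Q)(\Gamma_2-\Gamma_2')(I+Q\Gamma')\simeq0.\tag{33}$$

Define $F_0=\mu$ and $F_{j+1}(V)=\mathbb E[F_j(V')|V]$. Then $\mathbb E|F_j|^2=O(n)$. We claim that
$$\nabla F_j(V)\simeq K_j:=(\Gamma Q)^j\Gamma M^T.$$
For $j=0$ this is (5). Assume it for $j$. Gaussian integration by parts in $Z'$, together with (33), gives
$$\mathbb E[F_j(V')Z'^T|V]=\mathbb E[\nabla F_j(V')|V]\simeq K_j.$$
By (32) and (1),
$$\mathbb E[F_j(V')e^T|V]\simeq K_j\Xi.\tag{34}$$
Now (5), (32) and (34) give
$$\nabla F_{j+1}(V)={\rm Cov}(F_j(V'),U|V)M^T\simeq K_jM\Gamma M^T=K_{j+1}.$$
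This proves the claim, and with it (34) for every $j$.

We have $\mathbb E[e|V]=0$ and ${\rm Cov}(e|V)\simeq\Xi$. Expanding ${\rm Cov}(F_j(V')-K_je\,|\,V)\succeq0$ and using (34), we obtain
$$\mathbb E\,{\rm Cov}(F_j(V')|V)+\mathcal E\succeq\mathbb E[K_j\Xi K_j^T]=\mathbb E\big[\Gamma(Q\Gamma)^{2j+1}+\Gamma(Q\Gamma)^{2j+2}\big].$$
By the law of total covariance,
$${\rm Cov}(U)=\mathbb E\,{\rm Cov}(U|V)+{\rm Cov}(F_0),\qquad{\rm Cov}(F_j)=\mathbb E\,{\rm Cov}(F_j(V')|V)+{\rm Cov}(F_{j+1}).$$
Summing finitely many of these identities proves the lemma. ∎

*Proof of Theorem 4.2.* Start from Lemma A.1. Linear estimation gives
$$\mathbb E\|L\|^2\le{\rm mmse}(X|W)\le\frac{n\gamma}{1+\gamma}+o(n).$$
At this point $\|L\|_{\rm op}$ may be unbounded, so we first add an observation.

Let $U=(S,X)$ and $V=(W,X+Z_3)$. By Lemma 4.3, the hypothesis of Lemma A.2 holds with
$$R=(I+L^TL)^{-1},\qquad G=\begin{pmatrix}\sqrt D\,I\\L\end{pmatrix}R^{1/2},\qquad Q={\rm diag}\big(\sigma_nI_k,\ (1+\tau_n)I_n\big).$$
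Indeed, $G^TG\preceq I$ because $D<1$.

The source block of $\Gamma(Q\Gamma)^j$ is $DR\,[(\sigma_nDI+(1+\tau_n)L^TL)R]^j$. It differs from $DR(2L^TLR)^j$ by $o(1)$ in operator norm, uniformly in $L$. The source block of ${\rm Cov}(U)$ is $I$. Hence, for every fixed $T$,
$$\mathbb E\varphi_T(L^TL)\preceq D^{-1}I+\mathcal E,\qquad\varphi_T(b)=\frac1{1+b}\sum_{j=0}^T\Big(\frac{2b}{1+b}\Big)^j.\tag{35}$$
As $T\to\infty$, $\varphi_T(b)$ increases to $1/(1-b)$ for $b<1$, and to infinity for $b\ge1$.

Fix $\eta\in(0,1/2)$. By compactness, we can choose $T$ such that
$$\varphi_T(b)\ge\frac1{1-b}-\eta\ \text{ on }[0,1-\eta],\qquad\varphi_T(b)\ge\frac1{2\eta}\ \text{ on }[1-\eta,1/\eta].$$
Let $\Pi$ project onto the eigenspaces of $L^TL$ with eigenvalue above $1-\eta$. The trace of (35) controls the eigenvalues up to $1/\eta$, and $\mathbb E\|L\|^2$ controls the rest. Thus
$$\mathbb E\,{\rm rank}\,\Pi\le2\eta k/D+\eta\,\mathbb E\|L\|^2+o(n)=O(\eta n).$$

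Reveal these directions, by setting
$$W^*=(W,\Pi\xi),\qquad\xi^*=(I-\Pi)\xi+\Pi Z_4,\qquad L^*=L(I-\Pi),\qquad\mu_X^*=\mu_X+L\Pi\xi.$$
Then $\xi^*$ is standard Gaussian and independent of $W^*$. The approximation of $X$ is unchanged, and that of $S$ changes by $O(\eta n)$ in mean square. Also $\|L^*\|\le\|L\|$, $\|L^*\|_{\rm op}<1$, and
$$(I-L^{*T}L^*)^{-1}\preceq\varphi_T(L^TL)+\eta I+\Pi.$$
By (35), the starred variables satisfy (12) and (13) with errors $O(\eta n)+o(n)$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
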